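# Learning with optimal transport - the best cost, with and without entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chee and Loustau proposed to replace the Kullback-Leibler divergence of the sequential PAC-Bayesian update by an optimal transport cost, whose ground cost is left to the user. We determine what this update can achieve when the cost, the prior, the step size and a finite dictionary are chosen in the best way for a known horizon $T$. The losses are Lipschitz, possibly non-convex, functions on a compact metric space. If the transport is regularized by mutual information, every regret bound attained by any forecaster is attained by the update, up to a factor two and an arbitrarily small additive term. If it is not, the best regret is given by packing numbers, up to a logarithmic factor. On $[0,1]^d$ with the supremum norm, the two optimal rates are $\min(T,\sqrt{dT})$ and $T^{\max(2/3,\,1-1/d)}$, up to universal constants, except for a logarithmic gap in the second when $d=3$. Our costs are not metrics and our dictionaries are very large, so the results describe the statistical limits of the update and not its computational ones.

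**Keywords:** PAC-Bayesian theory; Optimal transport; Mutual information; Sequential learning; Regret bounds; Minimax rates

## 1. Introduction

### 1.1. Sequential PAC-Bayesian learning

Many sequential procedures of PAC-Bayesian theory keep a distribution $\hat\rho_t$ over a finite set $\mathcal G$ of decisions. After seeing a loss $\ell_t$, they move to

$$
\hat\rho_{t+1}\in\arg\min_{\rho\in\mathcal P(\mathcal G)}\big\{\lambda\,\mathbb E_{g\sim\rho}\ell_t(g)+\mathcal D(\rho,\hat\rho_t)\big\}.\tag{1}
$$

When $\mathcal D$ is the Kullback-Leibler divergence $\mathcal K$, this is the exponentially weighted average, whose regret is well understood [2, 3]. Chee and Loustau [1] suggested taking for $\mathcal D$ the transport cost

$$
\mathcal W_\alpha(\rho,\pi)=\min_{Y\sim\rho,\ X\sim\pi}\big\{\mathbb E\,C(Y,X)+\alpha I(X;Y)\big\},\qquad\alpha\ge0,\tag{2}
$$

where the minimum is over couplings and $I$ is the mutual information. They allow any real cost $C$, in the hope of obtaining regret bounds with any prescribed penalty, such as the energy used by a predictor. The entropic term is introduced for tractability. Their Theorem 2.4 contains a residual, a sum of $T$ terms, which is not bounded there. This leaves open whether some cost makes the transport update learn, and at what rate.

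For convex losses, the quadratic cost gives implicit gradient descent, which has regret $O(\sqrt T)$ [4]. See [5] for online learning in Wasserstein space. For non-convex Lipschitz losses, rates of order $\sqrt T$ are reached by chained exponential weights [6] and by perturbed leaders [7, 8]. These methods keep a record of past losses, whereas (1) keeps only its current distribution. A gradient method in an unsuitable geometry can have linear regret [9]. Transport costs also appear in batch generalization bounds [10, 11], which do not involve the recursion (1). We know of no earlier result that optimizes (1) over the cost.

### 1.2. Main contributions

Let $(\mathcal X,\mathrm{dist})$ be a compact metric space of predictors, with diameter $D>0$. The losses $\ell_1,\dots,\ell_T$ form a deterministic sequence of 1-Lipschitz functions on $\mathcal X$. A *design* consists of:

- a finite dictionary $\mathcal G$ and a map $\iota:\mathcal G\to\mathcal X$;
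- a cost $C:\mathcal G\times\mathcal G\to\mathbb R$, where $C(g',g)$ is paid to move from $g$ to $g'$;
- a prior $\pi\in\mathcal P(\mathcal G)$ and a step size $\lambda>0$.

Several entries of $\mathcal G$ may represent the same predictor. We write $\langle\rho,\ell\rangle=\mathbb E_{g\sim\rho}\ell(\iota(g))$.

---
**Algorithm 1** Transport update

**init.** A design, $\alpha\ge0$, $\hat\rho_1=\pi$.
**for** $t=1,\dots,T$: predict according to $\hat\rho_t$, observe $\ell_t$, and choose

$$\hat\rho_{t+1}\in\arg\min_\rho\{\lambda\langle\rho,\ell_t\rangle+\mathcal W_\alpha(\rho,\hat\rho_t)\}.$$

---

This is recursion (5) of [1], applied to the losses themselves. We do not use the second-order correction or the output smoothing of their Algorithm 3. A *run* is any sequence that Algorithm 1 can produce. We set

$$
\mathrm{Reg}_T(x)=\sup_{\text{losses, runs}}\ \sum_{t=1}^T\big(\langle\hat\rho_t,\ell_t\rangle-\ell_t(x)\big),\qquad
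\mathcal R^\alpha_T=\inf_{\text{designs}}\ \sup_{x\in\mathcal X}\mathrm{Reg}_T(x).
$$

A *forecaster* is any rule that maps past losses to a distribution on $\mathcal X$. Let $\mathcal V_T$ be the minimax regret over all forecasters, so that $\mathcal V_T\le\mathcal R_T^\alpha$.

Theorem 2.4 shows that for $\alpha>0$ the update matches every forecaster up to a factor two, for each comparator separately. In this sense the aim of [1] can be met for every attainable penalty. Theorem 2.5 determines $\mathcal R^0_T$ on every compact metric space, up to a factor $\log T$. For $T\ge2$, the two theorems give the following rates, up to universal constants.

| $\mathcal X$ | $\alpha>0$ | $\alpha=0$ |
|---|---|---|
| $p\ge2$ experts | $\min(T,\sqrt{T\log p})$ | $\min(T,p^{1/3}T^{2/3})$ |
| $[0,1]^d$, $d\le2$ | $\sqrt T$ | $T^{2/3}$ |
| $[0,1]^3$ | $\sqrt T$ | between $T^{2/3}$ and $T^{2/3}\log T$ |
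| $[0,1]^d$, $d\ge4$ | $\min(T,\sqrt{dT})$ | $T^{1-1/d}$ |

The entropic term therefore changes what can be learned. To reach a small fixed average regret on the cube, a number of rounds linear in $d$ suffices with it. Without it, every design needs a number exponential in $d$.

The reason is the following. When $\alpha=0$, each unit of mass chooses its next *predictor* alone. It learns about a loss only through this choice, and it must then play what it chose. When $\alpha>0$, the mutual information can force the whole mass to choose one *distribution* from a list. Two very close distributions can reveal the loss at almost no cost.

## 2. Regret bounds

An *extended design* may give some moves the cost $+\infty$, provided that every entry of $\mathcal G$ has a move of finite cost. The first lemma allows us to work with these.

**Lemma 2.1.** *Fix $\alpha\ge0$, $T\ge1$ and $\delta>0$. For every extended design there is a design whose $\mathrm{Reg}_T(x)$ is larger by at most $\delta$, for all $x$. If $\mathcal X$ has no isolated point, its map $\iota$ can be taken injective, so that $\mathcal G\subset\mathcal X$.*

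### 2.1. Entropic optimal transport

Multiplying $(C,\lambda,\alpha)$ by a positive constant does not change the runs. We may thus take $\alpha=1$ in this subsection.

We begin with an explicit cost. Let $\mathcal X=\{1,\dots,p\}$, with all distances equal to one. Each unit of mass carries a list of $T$ fair coins and uses one per round. On $0$ it keeps its expert, and on $1$ it may move to any expert for free.

Formally, the entries of $\mathcal G$ are the tuples $(i,s_t,\dots,s_T)$ with $1\le t\le T+1$ and $s_u\in\{0,1\}$, and $\iota$ returns $i$. The move from $(i,s_t,\dots,s_T)$ to $(j,s_{t+1},\dots,s_T)$ costs $0$ if $s_t=1$ or $j=i$. Entries with no coin left stay put at cost $0$, and all other moves cost $+\infty$. Initially, $i$ has a law $\pi_0$ with full support and the $T$ coins are independent of $i$ and of each other.

**Proposition 2.2.** *For this extended design, $\alpha=1$ and any $\lambda>0$, every run satisfies*

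$$
\sum_{t=1}^T\langle\hat\rho_t,\ell_t\rangle\le\min_{\rho\in\mathcal P(\mathcal X)}\Big\{\sum_{t=1}^T\mathbb E_{i\sim\rho}\ell_t(i)+\frac{\mathcal K(\rho,\pi_0)}{\lambda}\Big\}+\frac{3\lambda T}{8}.
$$

**Remark 1.** With $\alpha=0$, the free half of the mass would jump to the best expert of the last round. With $\alpha=1$, it imitates the rest of the mass, with a slight tilt. This effect is familiar from rate-distortion theory [12] and from the logit model of rational inattention [13].

The general construction uses the following object. A *menu tree* is a finite rooted tree, with its root at level $1$ and all its leaves at level $T$. Each node $c$ carries a finitely supported distribution $P_c$ on $\mathcal X$ and a price $\psi_c\in\mathbb R$. For a node $c$ with parent $h$, put

$$
\mathrm{gap}_\ell(c)=\langle P_c,\ell\rangle+\psi_c-\min_{c'\text{ child of }h}\big\{\langle P_{c'},\ell\rangle+\psi_{c'}\big\}.
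$$

**Lemma 2.3.** *Let $\alpha>0$. For every menu tree and every $\delta>0$, there is an extended design with the following property. For every loss sequence and every run, there is a random path $H_1,\dots,H_T$ from the root to a leaf such that*

$$
\sum_{t=1}^T\big|\langle\hat\rho_t,\ell_t\rangle-\mathbb E\langle P_{H_t},\ell_t\rangle\big|\le\delta,\qquad
\sum_{t=1}^{T-1}\mathbb E\,\mathrm{gap}_{\ell_t}(H_{t+1})\le\delta .
$$

**Remark 2.** Let the children of each node run through a finite net of distributions, and take $\psi_c=\mathcal D(P_c,P_h)/\lambda_0$ for a divergence $\mathcal D$ that is finite on the net. The path then performs the steps (1) for $\mathcal D$ and $\lambda_0$ over this net, up to an arbitrarily small expected error. In this sense the transport update of [1] contains their Bregman update.

**Theorem 2.4.** *Let $\alpha>0$ and $T\ge1$. Suppose that some forecaster has regret at most $\mathrm{pen}(x)$ against every $x\in\mathcal X$, on every sequence of $\lceil T/2\rceil$ losses. Then for every $\delta>0$ there is a design such that*

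$$
\mathrm{Reg}_T(x)\le2\,\mathrm{pen}(x)+\delta\qquad\text{for all }x\in\mathcal X.
$$

*In particular, $\mathcal V_T\le\mathcal R^\alpha_T\le2\mathcal V_{\lceil T/2\rceil}\le2\mathcal V_T$.*

**Remark 3.** The design depends on $T$, on $\delta$ and on the forecaster. Its ratio $\lambda/\alpha$ is small, its prior is not a Dirac mass, and its cost does not vanish on the diagonal. The proof elicits the losses with a quadratic scoring rule [14]. The factor two comes from the usual treatment of a one-round delay [15].

### 2.2. Unregularized optimal transport

Let $N(\varepsilon)$ be the smallest number of closed balls of radius $\varepsilon$ that cover $\mathcal X$, and let $\varepsilon_k=2^{-k}D$. Define

$$
\Psi_T=\sup\ \varepsilon\min\big(T,\,n^{1/3}T^{2/3}\big),
$$

where the supremum is over all $n\ge2$ and $\varepsilon>0$ such that $\mathcal X$ contains $n$ points at mutual distances at least $\varepsilon$.

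**Theorem 2.5.** *For every compact metric space with $D>0$ and every $T\ge2$,*

$$
\frac{\Psi_T}{288}\ \le\ \mathcal R^0_T\ \le\ \inf_{K\ge0}\Big\{\varepsilon_KT+29\,T^{2/3}\sum_{k=1}^K\varepsilon_kN(\varepsilon_k)^{1/3}\Big\}\ \le\ (2+29\log_2T)\,\Psi_T .
$$

*The lower bound still holds if ties are broken by any fixed ordering of $\mathcal G$.*

**Remark 4.** The exponent $2/3$ is typical of games in which information must be paid for [16, 17, 18], and the last step of our lower bound is the change of measure of [19]. Here no fee is imposed. Inequality (7) shows that a fee arises anyway: any cost that lets a loss influence the next decision can be made to pay for this influence in the next round.

The upper bound is attained by a learner that compares at most two predictors per round. Fix $K\ge1$. For $0\le k\le K$, let $A_k$ be an $\varepsilon_k$-net with $n_k=N(\varepsilon_k)$ points, so that $n_0=1$. Give each $v\in A_k$, $k\ge1$, a parent $v^-\in A_{k-1}$ within distance $2\varepsilon_k$. Nodes of different levels are regarded as distinct, and nodes with no descendant in $A_K$ are deleted.

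For $q\in\mathcal P(A_K)$, let $q_v$ be the mass of the leaves below $v$. For a function $g$ on the nodes, put $[q,g]=\sum_{k=1}^K\sum_{v\in A_k}q_vg(v)$. Set

$$
\kappa_k=\Big(\frac{n_k}T\Big)^{1/3},\qquad \eta_k=\frac1{\varepsilon_k}\sqrt{\frac{\kappa_k}{32T}},\qquad
\Phi(q)=-\sum_{k=1}^K\frac2{\eta_k}\sum_{v\in A_k}\sqrt{q_v},
$$

and let $\mathcal B_\Phi$ be the Bregman divergence of $\Phi$. The algorithm requires $\sum_{k=1}^K\kappa_k\le1$.

---
**Algorithm 2** Learning from priced comparisons

**init.** An integer $m$, $q_1=\arg\min\Phi$, $X_1\sim q_1$.
**for** $t=1,\dots,T$:

1. Play $X_t$. Draw independently a leaf $x\sim q_t$, a number $u$ uniform on $\{1/m,\dots,1\}$, and a level $k$ with probability $\kappa_k$. With the remaining probability, no level is drawn.
2. If no level is drawn, set $X_{t+1}=x$ and $\hat g_t=0$.
3. Otherwise let $v$ be the ancestor of $x$ at level $k$. If $\ell_t(v^-)+4\varepsilon_ku-2\varepsilon_k<\ell_t(v)$, set $X_{t+1}=v^-$ and $\hat g_t=\frac{4\varepsilon_k}{\kappa_kq_{t,v}}\mathbf 1_{\{v\}}$. If not, set $X_{t+1}=v$ and $\hat g_t=0$.
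4. Set $q_{t+1}=\arg\min_q\{[q,\hat g_t]+\mathcal B_\Phi(q,q_t)\}$.

---

**Remark 5.** Algorithm 2 combines chaining [6], the square-root regularizer of [20] and random prices [21]. Section 3.6 encodes it as a design. The same encoding applies to any learner with finitely many random outcomes that plays a minimizer of the last loss plus a penalty, over a finite set, when the set and the penalty depend only on its random draws and earlier choices. The lower bound of Theorem 2.5 therefore also covers these history-dependent proximal methods, with ties broken in a fixed order.

### 2.3. Experts and cubes

In both corollaries $T\ge2$, $\alpha>0$, and $\asymp$ and $\lesssim$ hide universal constants.

**Corollary 2.6.** *If $\mathcal X$ consists of $p\ge2$ points at mutual distance one, then $\mathcal R_T^\alpha\asymp\min(T,\sqrt{T\log p})$ and $\mathcal R^0_T\asymp\min(T,p^{1/3}T^{2/3})$.*

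**Corollary 2.7.** *Let $\mathcal X=[0,1]^d$ with the supremum norm. Then $\mathcal R^\alpha_T\asymp\min(T,\sqrt{dT})$. If $d\ne3$, then $\mathcal R^0_T\asymp T^{\max(2/3,\,1-1/d)}$. If $d=3$, then $T^{2/3}\lesssim\mathcal R^0_T\lesssim T^{2/3}\log T$. The same holds if only dictionaries $\mathcal G\subset[0,1]^d$ are allowed.*

We do not know the exact power of the logarithm for $d=3$.

## 3. Proofs

Adding a constant to a loss changes neither the runs nor the regret. A step of Algorithm 1 amounts to minimizing

$$
\mathbb E\big[C(Y,X)+\lambda\ell_t(\iota(Y))\big]+\alpha I(X;Y)\tag{3}
$$

over the conditional law of $Y$ given $X\sim\hat\rho_t$, and taking for $\hat\rho_{t+1}$ the law of $Y$.

### 3.1. Proof of Lemma 2.1

Let $C_n=\min(C,n)$ and let $\iota_n\to\iota$, with $\iota_n$ injective if $\mathcal X$ has no isolated point. Suppose that none of these designs has the required property. For each $n$ there are then a point $x_n$, losses and a run whose regret against $x_n$ exceeds $\mathrm{Reg}_T(x_n)+\delta$, where $\mathrm{Reg}_T$ refers to the extended design. Normalize the losses to vanish at a fixed point. By the Arzelà-Ascoli theorem, we may assume that the losses, the points $x_n$ and the optimal couplings all converge.

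Fix $t$ and a Markov kernel $Q$ that uses only moves of finite cost. The value of (3) at the $n$-th optimal coupling is at most its value at $Q$, and the latter converges. Hence the mass of the forbidden moves tends to zero. Since mutual information is continuous on finite sets, the limiting coupling is at least as good as $Q$.

The limit is therefore a run of the extended design. The function $\mathrm{Reg}_T$ is $T$-Lipschitz, so this run has regret at least $\mathrm{Reg}_T(x)+\delta$ against $x=\lim x_n$. This is a contradiction. ∎

### 3.2. Proof of Proposition 2.2

We may assume that the losses take values in $[0,1]$. Suppose that under $\hat\rho_t$ the expert has a law $p_t$ with full support, and that the remaining coins are uniform and independent of it.

The list $(s_{t+1},\dots,s_T)$ is a function of both $X$ and $Y$. Problem (3) thus splits into identical problems, one for each list. We use $I(X;Y)=\min_q\mathbb E\,\mathcal K(\mathrm{law}(Y|X),q)$ and minimize first over the kernel. This shows that the new law $q=p_{t+1}$ of the expert maximizes

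$$
\frac12\sum_ip_t(i)\log q(i)+\frac12\log Z,\qquad Z=\sum_jq(j)e^{-\lambda\ell_t(j)}.
$$

The maximizer is unique and has full support, so the hypothesis holds again at time $t+1$. With $w_i=e^{-\lambda\ell_t(i)}/Z$, the first-order condition reads $p_t(i)=q(i)(2-w_i)$. By Hoeffding's lemma,

$$
\log\frac{q(i)}{p_t(i)}=-\log(2-w_i)\ge w_i-1\ge\log w_i\ge\lambda\langle q,\ell_t\rangle-\lambda\ell_t(i)-\frac{\lambda^2}8 .
$$

Average over $i\sim\rho$ and sum over $t$. The left side sums to at most $\mathcal K(\rho,\pi_0)$, so

$$
\sum_t\langle p_{t+1}-\rho,\ell_t\rangle\le\frac{\mathcal K(\rho,\pi_0)}\lambda+\frac{\lambda T}8 .
$$

Finally, $\langle p_t-q,\ell_t\rangle=\langle q-qw,\ell_t\rangle\le\lambda/4$. Indeed, this difference is the integral over $[0,\lambda]$ of the variance of $\ell_t$ under the exponential tilts of $q$. ∎

### 3.3. Proof of Lemma 2.3

Take $\alpha=1$, $\lambda\le1$ and losses with values in $[0,D]$. The letter $A$ denotes constants that depend only on the tree and on $D$.

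**The design.** For a node $h$, let $\Omega_h$ be the product of the supports of $P_v$, over all nodes $v$ of the subtree rooted at $h$. Let $\mu_h$ be the product of these $P_v$. The dictionary consists of the pairs $(h,s)$ with $s\in\Omega_h$, and $\iota(h,s)=s_h$. The prior is $\delta_{\rm root}\otimes\mu_{\rm root}$.

For a child $c$ of $h$, let $s|_c\in\Omega_c$ be the restriction of $s$, and set

$$
C\big((c,s|_c),(h,s)\big)=\log\mu_c(s|_c)+\lambda\psi_c .
$$

Entries at the leaves stay put at cost $0$. All other moves cost $+\infty$.

Every run has the form $\hat\rho_t=\sum_hm_h\,\delta_h\otimes\nu_h$, where $h$ ranges over level $t$. The mass $m_h$ is the sum of the masses of the children of $h$, so these masses define a random path $(H_t)$. The node $h$ is a function of both $X$ and $Y$. Hence (3) splits into one problem for each $h$ with $m_h>0$.

**One node.** Fix such an $h$ at level $t<T$, and write $\nu=\nu_h$. A kernel chooses a random child given $S\sim\nu$. Let $w_c$ be the probability of the child $c$, let $\nu^c$ be the law of $S$ given $c$, and let $\nu_c$ be its marginal on $\Omega_c$. Write $\mu_h=\mu_c\otimes\mu_{-c}$. Since $Y=(c,S|_c)$,

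$$
\mathbb E\log\mu_c(S|_c)+I(S;Y)=\sum_cw_c\big(\mathcal K(\nu^c,\nu)-\mathcal K(\nu_c,\mu_c)\big).
$$

We have $\sum_cw_c\mathcal K(\nu^c,\nu)=\sum_cw_c\mathcal K(\nu^c,\mu_h)-\mathcal K(\nu,\mu_h)$. By the chain rule, the last display therefore equals $\mathcal E-\mathcal K(\nu,\mu_h)$, where

$$
\mathcal E=\sum_cw_c\,\mathcal K(\nu^c,\nu_c\otimes\mu_{-c})\ge0 .
$$

Put

$$
e=\|\nu-\mu_h\|_1,\qquad e'=\sum_cw_c\|\nu_c-\mu_c\|_1,\qquad\Gamma=\sum_cw_c\,\mathrm{gap}_{\ell_t}(c).
$$

Compare an optimal kernel with the kernel that always chooses the same child of gap zero. For the latter, the chain rule gives $\mathcal E\le\mathcal K(\nu,\mu_h)\le e^2/\min\mu_h$. The optimal kernel thus satisfies

$$
\mathcal E+\lambda\Gamma\le Ae^2+\lambda D(e+e').\tag{4}
$$

We next show that a small $\mathcal E$ makes the choice of the child almost independent of $S$. Let $\sigma=\sum_cw_c\,\nu_c\otimes\mu_{-c}$. Since $\nu=\sum_cw_c\nu^c$, the inequalities of Pinsker and Jensen give $\|\sigma-\nu\|_1\le\sqrt{2\mathcal E}$.

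Subtrees of distinct children are disjoint. The marginal of $\sigma$ on $\Omega_c$ is therefore $w_c\nu_c+(1-w_c)\mu_c$, and

$$
w_c\|\nu_c-\mu_c\|_1\le\|\sigma-\mu_h\|_1\le e+\sqrt{2\mathcal E}.
$$

Thus $e'\le A(e+\sqrt{\mathcal E})$. Inserting this in (4) and absorbing $\mathcal E/2$, we get $\mathcal E+\lambda\Gamma\le A(e+\lambda)^2$. We also have $\Gamma\le A$. Taking the geometric mean of the two bounds on $\Gamma$ yields

$$
e'\le A(e+\lambda),\qquad\Gamma\le A(e+\lambda)/\sqrt\lambda .\tag{5}
$$

**Conclusion.** Let $\bar e_t=\sum_hm_h\|\nu_h-\mu_h\|_1$, the sum being over level $t$. Then $\bar e_1=0$, and (5) gives $\bar e_{t+1}\le A(\bar e_t+\lambda)$. Hence $\bar e_t\le A\lambda$ for all $t\le T$. It follows that

$$
\big|\langle\hat\rho_t,\ell_t\rangle-\mathbb E\langle P_{H_t},\ell_t\rangle\big|\le A\lambda,\qquad
\mathbb E\,\mathrm{gap}_{\ell_t}(H_{t+1})\le A\sqrt\lambda .
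$$

It remains to take $\lambda$ small enough. ∎

### 3.4. Proof of Theorem 2.4

Padding with zero losses shows that the bound $\mathrm{pen}$ also holds for shorter sequences, and that $\mathcal V_T$ is nondecreasing in $T$. Run one copy of the forecaster on the odd rounds and another on the even rounds. The resulting forecaster has regret at most $2\,\mathrm{pen}(x)$ over $T$ rounds. Its prediction at round $t$ depends only on the first $t-2$ losses.

Fix $\zeta\in(0,1)$ and a $\zeta$-net $z_1,\dots,z_m$ of $\mathcal X$. Let $F_t(\ell_1,\dots,\ell_{t-2})$ be the prediction at round $t$, with its mass moved to the nearest points of the net. This adds at most $\zeta T$ to the regret.

Normalize all losses by $\sum_i\ell(z_i)=0$, so that $|\ell|\le D$, and write $|\ell|_2^2=\sum_i\ell(z_i)^2$. Choose a finite set $\mathcal F$ of normalized losses that approximates every normalized loss within $\zeta$ for $|\cdot|_2$. For $f\in\mathcal F$, define a distribution on the net by

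$$
Q_f(z_i)=\frac{1-f(z_i)/D}m .
$$

Consider the menu tree whose nodes at level $t$ are the sequences $c=(f_1,\dots,f_{t-1})\in\mathcal F^{t-1}$. The root carries $F_1$. For $t\ge2$, set

$$
P_c=(1-\zeta)F_t(f_1,\dots,f_{t-2})+\zeta Q_{f_{t-1}},\qquad\psi_c=\frac{\zeta\,|f_{t-1}|_2^2}{2mD}.
$$

Among the children of a given node, $\langle P_c,\ell\rangle+\psi_c$ equals a constant plus $\zeta|f_{t-1}-\ell|_2^2/(2mD)$. Therefore

$$
\mathrm{gap}_\ell(c)\ge\frac{\zeta}{2mD}\big(|f_{t-1}-\ell|_2^2-\zeta^2\big).
$$

Apply Lemma 2.3 with accuracy $\min(\zeta,\zeta^3/(2mD))$, and write $H_T=(f_1,\dots,f_{T-1})$ and $f_T=\ell_T$. Then $\mathbb E|f_t-\ell_t|_2^2\le2\zeta^2$. Both functions are 1-Lipschitz, so $\mathbb E\|f_t-\ell_t\|_\infty\le4\zeta$. For every $x$, we obtain

$$
\sum_t\big(\langle\hat\rho_t,\ell_t\rangle-\ell_t(x)\big)\le\zeta+\zeta(D+8)T+\mathbb E\sum_t\big(\langle F_t(f_1,\dots,f_{t-2}),f_t\rangle-f_t(x)\big).
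$$

Each realization of $(f_t)$ is a sequence of 1-Lipschitz losses. The last sum is thus at most $2\,\mathrm{pen}(x)+\zeta T$. We conclude by taking $\zeta$ small and applying Lemma 2.1. ∎

### 3.5. Proof of Theorem 2.5: the lower bound

Fix a design and an ordering of $\mathcal G$. Draw $X_1\sim\pi$, and let $X_{t+1}$ be the first minimizer of $y\mapsto C(y,X_t)+\lambda\ell_t(\iota(y))$. For each loss sequence, the laws of the $X_t$ form a run with $\alpha=0$. It suffices to find a random loss sequence, independent of $X_1$, with large expected regret. We omit $\iota$ from the notation.

**The losses.** Let $z_1,\dots,z_n$ be at mutual distances at least $\varepsilon$, with $n\ge2$. Put $r=\varepsilon/4$, $a=r/3$ and

$$
\varphi_i(x)=\min\Big\{1,\Big(2-\frac{\mathrm{dist}(x,z_i)}r\Big)_+\Big\},\qquad
\chi(x)=\min\Big\{1,\ \min_i\frac{\mathrm{dist}(x,z_i)}r\Big\}.
$$

At most one $\varphi_i$ is nonzero at any point, and $\chi(x)=1$ whenever $0<\varphi_i(x)<1$ for some $i$.

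For $b\in[-2,2]^n$, the loss $\ell^b=a(\chi-\sum_ib_i\varphi_i)$ is 1-Lipschitz. To see this, note that $\chi$ and the $\varphi_i$ are $1/r$-Lipschitz. Moreover, if $\varphi_i(x)>0$ and $\varphi_j(y)>0$ with $i\ne j$, the triangle inequality gives $\varphi_i(x)+\varphi_j(y)\le\mathrm{dist}(x,y)/r$.

Let $M=\lfloor T/2\rfloor$ and $\theta=\frac12\min\{1,(n/M)^{1/3}\}$. For $m\le M$, take sign vectors $\xi_m,\zeta_m\in\{-1,1\}^n$ and set

$$
\ell_{2m-1}=\ell^{\,\xi_m+\zeta_m},\qquad\ell_{2m}=\ell^{\,-\xi_m}.
$$

If $T$ is odd, the last loss is zero. Under $\mathbb P_0$, all signs are independent and symmetric. Under $\mathbb P_i$, the only change is that the signs $\zeta_{m,i}$ have mean $\theta$.

**Monotonicity.** Fix the current entry and all coordinates of $b$ except $b_i$. Let $y$ and $y'$ be the responses to $\ell^b$ for two values $b_i<b_i'$. Adding the two optimality inequalities gives $\varphi_i(y')\ge\varphi_i(y)$. In case of equality, $y$ and $y'$ are tied for both values, and the ordering forces $y=y'$. Consequently,

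$$
\mathbf 1\{y\ne y'\}\le\varphi_i(y')-\varphi_i(y)+\mathbf 1\{0<\varphi_i(y)<1\}+\mathbf 1\{0<\varphi_i(y')<1\}.\tag{6}
$$

Monotonicity also shows that $\mathbb E[\xi_{m,j}\varphi_j(X_{2m})]\ge0$ under each of our measures. Thus $\ell_{2m}(X_{2m})$ always has nonnegative expectation.

**The price of influence.** Call $i$ *pivotal* in block $m$ if changing the sign $\zeta_{m,i}$ changes $X_{2m}$. This event does not depend on $\zeta_{m,i}$. By (6),

$$
\mathbb P_0(i\text{ is pivotal in block }m)\le2\,\mathbb E_0\big[\zeta_{m,i}\varphi_i(X_{2m})+\mathbf 1\{0<\varphi_i(X_{2m})<1\}\big].
$$

The response $X_{2m}$ depends on $(\xi_m,\zeta_m)$ only through their sum, and the two vectors are exchangeable under $\mathbb P_0$. We may therefore replace $\zeta_{m,i}$ by $\xi_{m,i}$ on the right. Summing over $i$ gives

$$
\sum_{i=1}^n\mathbb P_0(i\text{ is pivotal in block }m)\le2\,\mathbb E_0\Big[\chi(X_{2m})+\sum_i\xi_{m,i}\varphi_i(X_{2m})\Big]=\frac2a\,\mathbb E_0\,\ell_{2m}(X_{2m}).\tag{7}
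$$

**Conclusion.** Let $Q=a^{-1}\sum_m\mathbb E_0\,\ell_{2m}(X_{2m})$. The entry $X_{2m-1}$ is independent of $(\xi_m,\zeta_m)$, and $\chi(z_1)=0$. Under $\mathbb P_0$, the expected regret against $z_1$ is therefore at least $aQ$. Under $\mathbb P_i$, the expected regret against $z_i$ is at least

$$
a\theta\sum_{m=1}^M\big(1-\mathbb E_i\varphi_i(X_{2m-1})\big).\tag{8}
$$

The variables $X_1$ and $(\xi_m,X_{2m})_{m\le M}$ determine all the $X_{2m-1}$. Let $\mathcal K_i$ be the Kullback-Leibler divergence of their law under $\mathbb P_0$ from their law under $\mathbb P_i$.

To bound it, reveal in addition the signs $\zeta_{m,j}$ for $j\neq i$, and use the chain rule. A block contributes nothing if $i$ is not pivotal, and $-\frac12\log(1-\theta^2)\le\theta^2$ if it is. By (7), $\sum_i\mathcal K_i\le2\theta^2Q$.

If $Q\le n/(16\theta^2)$, Pinsker's inequality and $\sum_i\varphi_i\le1$ give

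$$
\frac1n\sum_i\mathbb E_i\varphi_i(X_{2m-1})\le\frac1n+\sqrt{\frac{\theta^2Q}n}\le\frac34 .
$$

Then (8) is at least $a\theta M/4$ for some $i$. In all cases, some loss sequence has regret at least

$$
a\min\Big\{\frac n{16\theta^2},\frac{\theta M}4\Big\}\ge\frac a8\min\big(M,n^{1/3}M^{2/3}\big)\ge\frac{\varepsilon}{288}\min\big(T,n^{1/3}T^{2/3}\big),
$$

since $a=\varepsilon/12$ and $M\ge T/3$. ∎

### 3.6. Proof of Theorem 2.5: the upper bounds

Write $S_K=T^{2/3}\sum_{k=1}^K\varepsilon_kn_k^{1/3}=T\sum_{k=1}^K\varepsilon_k\kappa_k$. Assume first that $K\ge1$ and $\sum_{k=1}^K\kappa_k\le1$.

**Regret of Algorithm 2.** For $v\in A_k$, put $g_t(v)=\ell_t(v)-\ell_t(v^-)+2\varepsilon_k\in[0,4\varepsilon_k]$. By telescoping along the tree, $[q,g_t]-\langle q,\ell_t\rangle$ does not depend on $q$.

The parent is chosen exactly when $4\varepsilon_ku<g_t(v)$. Conditionally on the past, we thus have

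$$
g_t(v)-\frac{4\varepsilon_k}m\le\mathbb E\,\hat g_t(v)\le g_t(v),\qquad\mathbb E\,\hat g_t(v)^2\le\frac{16\varepsilon_k^2}{\kappa_kq_{t,v}}.\tag{9}
$$

All the $q_t$ have full support, because the square root has infinite slope at zero. A direct computation gives

$$
\mathcal B_\Phi(q',q)=\sum_{k=1}^K\frac1{\eta_k}\sum_{v\in A_k}\frac{(\sqrt{q_v}-\sqrt{q'_v})^2}{\sqrt{q_v}} .
$$

We have $q_v-q_v'\le2\sqrt{q_v}\,(\sqrt{q_v}-\sqrt{q'_v})$. Maximizing a quadratic function at each node shows that, for every $g\ge0$,

$$
[q-q',g]\le\frac12\mathcal B_\Phi(q',q)+2\sum_{k=1}^K\eta_k\sum_{v\in A_k}q_v^{3/2}g(v)^2 .\tag{10}
$$

Let $q^*$ be the Dirac mass at a leaf. The optimality condition for $q_{t+1}$ gives

$$
[q_{t+1}-q^*,\hat g_t]\le\mathcal B_\Phi(q^*,q_t)-\mathcal B_\Phi(q^*,q_{t+1})-\mathcal B_\Phi(q_{t+1},q_t).\tag{11}
$$

Moreover, $\mathcal B_\Phi(q^*,q_1)\le-\Phi(q_1)\le\sum_k2\sqrt{n_k}/\eta_k$.

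Put $q_0=q_1$. By (9), up to an error of at most $4DT/m$, the expectation of $\sum_t\langle q_{t-1}-q^*,\ell_t\rangle$ equals that of

$$
\sum_{t=1}^T[q_{t+1}-q^*,\hat g_t]+\sum_{t=1}^T[q_t-q_{t+1},\hat g_t]+\sum_{t=1}^{T-1}[q_t-q_{t+1},g_{t+1}].
$$

Apply (11) to the first sum and (10) to the other two. The terms $\mathcal B_\Phi(q_{t+1},q_t)$ cancel. For both $g=\hat g_t$ and $g=g_{t+1}$, the expectation of $\sum_{v\in A_k}q_{t,v}^{3/2}g(v)^2$ is at most $16\varepsilon_k^2\sqrt{n_k}/\kappa_k$. Therefore

$$
\mathbb E\sum_t\langle q_{t-1}-q^*,\ell_t\rangle\le\sum_{k=1}^K\Big(\frac{2\sqrt{n_k}}{\eta_k}+\frac{64\,\eta_k\varepsilon_k^2\sqrt{n_k}\,T}{\kappa_k}\Big)+\frac{4DT}m=16\sqrt2\,S_K+\frac{4DT}m .
$$

When level $k$ is drawn, $X_{t+1}$ lies within $4\varepsilon_k$ of the leaf $x\sim q_t$. This adds at most $4S_K$ to the expected loss. Every point of $\mathcal X$ lies within $\varepsilon_K$ of a leaf. The expected regret of Algorithm 2 is thus at most $\varepsilon_KT+27S_K+4DT/m$.

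**Encoding as a design.** Algorithm 2 sees $\ell_t$ only through one bit, namely whether the parent was chosen. Its draws take finitely many values, so it has finitely many possible histories. Make in advance the draws required after each history, independently, and call the outcome $\omega$.

Let $\mathcal G$ be the set of pairs $(\omega,\beta)$, where $\beta$ is a possible string of at most $T$ bits. Let $\iota(\omega,\beta)$ be the predictor that the algorithm plays next. The prior is the law of $(\omega,\emptyset)$, and $\lambda=1$.

From $(\omega,\beta)$, only the one or two extensions of $\beta$ allowed by the algorithm have finite cost. This cost is $4\varepsilon_ku-2\varepsilon_k$ for the extension that chooses the parent, and $0$ otherwise. Strings of length $T$ stay put at cost $0$.

For $\alpha=0$, every run is the law of a chain that moves at each step to a minimizer of cost plus loss. This chain agrees with Algorithm 2 unless a tie occurs. At each round at most one value of $u$ produces a tie, so ties have total probability at most $T/m$. They change the regret by at most $DT^2/m$. Letting $m\to\infty$ and applying Lemma 2.1, we obtain

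$$
\mathcal R^0_T\le\varepsilon_KT+27S_K .
$$

This bound is trivial for $K=0$.

**Arbitrary depth.** Suppose that $\sum_{k=1}^K\kappa_k>1$, and let $K'\ge0$ be the largest integer with $\sum_{k=1}^{K'}\kappa_k\le1$. Then

$$
\varepsilon_{K'}T=2\varepsilon_{K'+1}T\le2T\sum_{k=1}^{K'+1}\varepsilon_k\kappa_k\le2S_K .
$$

Using depth $K'$ gives $\mathcal R^0_T\le29S_K$. This proves the first upper bound.

**Comparison with $\Psi_T$.** Let $k\ge1$. A maximal $\varepsilon_k$-separated set containing two points at distance $D$ has at least $\max(2,n_k)$ elements. Hence $\varepsilon_k\min(T,n_k^{1/3}T^{2/3})\le\Psi_T$.

Take the largest $K\le\log_2T$ with $n_K\le T$. Then $S_K\le\Psi_T\log_2T$. If $n_{K+1}>T$, then $\varepsilon_KT=2\varepsilon_{K+1}T\le2\Psi_T$. Otherwise $K+1>\log_2T$, and $\varepsilon_KT\le2D\le2\Psi_T$. ∎

### 3.7. Proof of Corollaries 2.6 and 2.7

**The case $\alpha=0$.** For $p$ experts, take $n=p$ and $\varepsilon=1$ in the lower bound. In the upper bound, use $K=0$ or let $K\to\infty$.

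For the cube, two vertices give $\Psi_T\ge T^{2/3}$. The regular grid with $\lceil T^{1/d}\rceil$ points per side gives $\Psi_T\ge T^{1-1/d}$.

For the upper bound, use $N(2^{-k})\le2^{kd}$ and $K=\lfloor(\log_2T)/d\rfloor$. Then $\varepsilon_KT\le2T^{1-1/d}$. The sum $\sum_{k=1}^K2^{k(d/3-1)}$ is at most $4$ if $d\le2$, equals $K$ if $d=3$, and is at most $5T^{1/3-1/d}$ if $d\ge4$.

**The case $\alpha>0$.** By Theorem 2.4, it suffices to estimate $\mathcal V_T$. For $p$ experts, the rate $\mathcal V_T\asymp\min(T,\sqrt{T\log p})$ is classical [3]. Its lower bound comes from the expected maximum of $p$ independent simple random walks.

For the cube, take $\ell_t(x)=\sum_z\xi_{t,z}(\frac12-\|x-z\|_\infty)_+$, where $z$ runs over the $2^d$ vertices and the $\xi_{t,z}$ are independent symmetric signs. Every forecaster has expected loss zero. The same estimate with $p=2^d$ gives $\mathcal V_T\gtrsim\min(T,\sqrt{dT})$.

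For the upper bound we use chaining, as in [6]. Each dyadic cube of side $2^{-k}$, with $k<K$, runs exponential weights over its $2^d$ subcubes. The loss of a subcube is the expected loss of its own forecaster, and cubes of side $2^{-K}$ play their centre. These losses lie in an interval of length $2^{-k}$, so the regret at level $k$ is at most $2^{-k}\sqrt{Td(\log2)/2}$ [3]. Summing over $k$ and letting $K\to\infty$ gives $\mathcal V_T\le\sqrt{2dT\log2}$. The bound $\mathcal V_T\le T$ is trivial.

The claim for dictionaries contained in the cube follows from Lemma 2.1. ∎
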